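# How many times must one measure? The optimal round–query trade-off for measurement sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sharpness of a quantum measurement with normal measurement operators can be estimated with a constant number of queries by measuring the same system twice. We ask whether the second measurement is necessary, or whether a tester holding many post-measurement states could replace it by entangled processing. We answer this for the sharpness of every fixed order $k$, the probability that $k$ successive outcomes agree. With $r\le k$ rounds of parallel queries in dimension $d$, the query complexity at small additive error $\varepsilon$ is

$$\Theta\big(d^{\,2-2/m}\varepsilon^{-2/m}+\varepsilon^{-2}\big),\qquad m=\lceil k/r\rceil .$$

The lower bound allows arbitrary entanglement, quantum memory and adaptivity between rounds, and it holds for three-outcome measurements. At constant error, $k$ rounds therefore need $O(1)$ queries, while $k-1$ rounds need $\Theta(d)$. An exponential separation at every $k$ persists for Lüders measurements, with a quadratically weaker lower bound.

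## I. Introduction

Liu, Ye, Cai and Eisert [1] identified post-measurement states as a resource for learning measurements. They showed that estimating sharpness from classical outcomes takes $\Omega(\sqrt d)$ queries, whereas measuring each system twice takes $O(1)$. Eid and Quintino [2] found related advantages in single-shot discrimination.

Measuring twice uses two abilities: receiving the post-measurement state, and sending it back into the device. Ref. [1] does not separate them. Its hard instance can be solved with one query, by checking whether the input was disturbed. It is therefore conceivable that one layer of queries, followed by a collective measurement of the returned states, always suffices. Nor does Ref. [1] decide whether a third or fourth measurement of the same system adds further power.

Limits on sequential access have been studied in other settings. Harrow, Hassidim, Leung and Watrous [3] separated adaptive from parallel channel discrimination and asked about greater depths. For Boolean oracles on $N$ bits, Girish, Sinha, Tal and Wu [4] separated $r$ rounds from $r-1$ rounds with a lower bound of $\tilde\Omega(N^{1/r^2})$. Classically, a few matrix–vector products reveal little beyond the first few spectral moments [5]. Given copies of a state, where rounds play no role, the Rényi entropy of integer order $m$ costs $\Theta(d^{2-2/m})$ copies at constant error [6], and the spectrum costs almost $d^2$ [7].

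In this work, we determine the complete trade-off between rounds and queries for sharpness of any fixed order. The upper bound combines repeated measurement with a moment estimator of the kind used in Ref. [6]. The main contribution is the matching lower bound. It must control adaptive testers making up to almost $d^2$ queries, far beyond the range $T^2\le d$ of the Weingarten approximation used in Ref. [1].

## II. Measurement learning with limited rounds

A measurement on $\mathbb C^d$ has operators $\{K_i\}_i$ and POVM elements $M_i=K_i^\dagger K_i$. A query returns the outcome $i$ and the post-measurement state. As in Ref. [1], we assume that every $K_i$ is normal. We define the *sharpness of order* $k\ge2$ as

$$\mathcal S_k=\frac1d\sum_i\operatorname{Tr}M_i^k .$$

By normality, this is the probability that $k$ successive measurements of the maximally mixed state agree. The sharpness of Ref. [1] is $\mathcal S_2$.

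**Definition 1 (Protocol with $r$ rounds).** In round $\tau=1,\dots,r$, the tester submits $T_\tau$ registers in parallel and receives all outcomes and post-measurement states. It may apply arbitrary quantum operations, with unlimited memory, before, between and after the rounds. Its query complexity is $T=\sum_\tau T_\tau$.

Choosing the round sizes adaptively saves at most a factor $r$, by padding. To *estimate* means to achieve additive error $\varepsilon$ with probability at least $2/3$. Throughout, $1\le r\le k$ and $m=\lceil k/r\rceil$. Implied constants depend only on $k$.

## III. Lower bound with limited rounds

The hard devices hide a signal in a ring of $n$ unitaries. Let $D=\lfloor d/n\rfloor$ and $U_1,\dots,U_n\in\mathrm U(D)$, and put

$$C=\sum_{\ell=1}^n|\ell\rangle\langle\ell-1|\otimes U_\ell,\qquad W=U_n\cdots U_1 .$$

Positions are taken modulo $n$, and $C$ is the identity on the leftover dimensions. For $|j|<n$, the trace of $C^j$ does not depend on the $U_\ell$. On the other hand, $\operatorname{Tr}C^n=n\operatorname{Tr}W+\text{const}$.

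**Definition 2 (Ring measurement).** Let $n=k$ and $q=1/(120k)$. The ring measurement has the normal operators

$$K_0=\frac{\sqrt{1-q}\,I+\sqrt q\,C}{\sqrt2},\qquad K_1=K_2=\frac{\sqrt{1-q}\,I-\sqrt q\,C}{2}.$$

With $\eta=\sqrt{q(1-q)}$, its POVM is $M_0=\frac12[I+\eta(C+C^\dagger)]$ and $M_1=M_2=\frac14[I-\eta(C+C^\dagger)]$. Hence

$$\mathcal S_k=c_0+c_1\operatorname{Re}\operatorname{Tr}W/d,\tag{1}$$

where $c_0$ is known and $c_1=2k\eta^k\,[2^{-k}+2(-4)^{-k}]>0$.

**Theorem 1 (Lower bound).** *For every $k\ge2$ there is $\varepsilon_k>0$ such that, for all $d$ and all $\varepsilon\le\varepsilon_k$, every $r$-round protocol that estimates $\mathcal S_k$ for all three-outcome measurements with normal operators makes*

$$T=\Omega\big(d^{\,2-2/m}\varepsilon^{-2/m}+\varepsilon^{-2}\big)$$

*queries.*

The proof is in Appendices B and C. Informally, a probe advances by one link per round, so covering the ring takes $m$ probes. We show that each costs an amplitude $O(\sqrt T/d)$. Biasing one column of $W$ then changes the acceptance probability by $O((T/d^2)^{m/2})$, and biasing $\Theta(\varepsilon d)$ columns changes $\mathcal S_k$ by more than $2\varepsilon$.

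## IV. A matching protocol

Write $k=r_1+\dots+r_m$ with $1\le r_j\le r$. The protocol has three steps.

1. Prepare $m$ groups of $L$ maximally entangled pairs.
2. In group $j$, measure one half of each pair $r_j$ times in succession. Label the other half $i$ if all outcomes equal $i$, and $\perp$ otherwise. Discard the measured halves.
3. For a tuple $t$ containing one retained register from each group, let $\gamma_t$ be their cyclic shift. Put $O_t=d^{m-1}\sum_{i\ne\perp}|i\rangle\langle i|^{\otimes m}\otimes\gamma_t$, where the projectors act on the labels. Measure $(O+O^\dagger)/2$, where $O=L^{-m}\sum_tO_t$, and output the result.

Appendix A bounds the variance and gives the following.

**Theorem 2 (Upper bound).** *For measurements with normal operators and any number of outcomes, this protocol estimates $\mathcal S_k$ in $r$ rounds with $O(d^{2-2/m}\varepsilon^{-2/m}+\varepsilon^{-2})$ queries.*

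**Corollary 1 (Hierarchy of repeated measurements).** *At sufficiently small constant error, estimating $\mathcal S_k$ takes $O(1)$ queries in $k$ rounds and $\Theta(d)$ queries in $k-1$ rounds. In particular, one-round estimation of sharpness takes $\Theta(d)$ queries, whether or not post-measurement states are returned.*

For example, the complexity of $\mathcal S_6$ at constant error is as follows.

| Rounds | 1 | 2 | 3, 4 or 5 | 6 |
|---|---|---|---|---|
| Queries | $\Theta(d^{5/3})$ | $\Theta(d^{4/3})$ | $\Theta(d)$ | $\Theta(1)$ |

## V. Lüders measurements

The operators in Definition 2 are not positive, so one might suspect that the hierarchy comes from their phases. It survives under the Lüders rule $K_i=\sqrt{M_i}$, as Appendix D shows.

**Theorem 3 (Lüders lower bound).** *For every $k\ge2$ and sufficiently small $\varepsilon$, every $r$-round protocol that estimates $\mathcal S_k$ for all three-outcome Lüders measurements makes $\Omega(d^{1-1/m}\varepsilon^{-1/m}+\varepsilon^{-2})$ queries. In particular, $k-1$ rounds require $\Omega(\sqrt d)$ queries.*

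## VI. Discussion

The optimal protocol does nothing with a post-measurement state except return it to the device. For worst-case estimation of $\mathcal S_k$, the advantage of post-measurement states therefore comes entirely from measuring them again. For a fixed number of rounds and growing $k$, the exponent of $d$ approaches $2$, although the hard devices have only $O(d^2)$ parameters.

Our model is incomparable with the outcome-only model of Ref. [1], which withholds the states but allows unlimited rounds. We have not optimized the dependence on $k$. Under the stronger Lüders promise, Theorems 2 and 3 leave a quadratic gap, which we have not closed. The Lüders devices used here move probes around the ring in both directions, and the identity (7) behind our tight bound then fails.

## Appendix A: Variance of the protocol

*Proof of Theorem 2.* By normality, a retained register of group $j$ with label $i$ has the unnormalized state $(M_i^{r_j})^{\mathsf T}/d$. Hence $\langle O_t\rangle=\mathcal S_k$. For disjoint tuples, $\langle O_t^\dagger O_{t'}\rangle=\mathcal S_k^2$.

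Suppose $t$ and $t'$ share $u\ge1$ registers. The permutation $\gamma_t^{-1}\gamma_{t'}$ moves an unshared point of $t'$ along $t'$ until it enters $t$. It moves an unshared point of $t$ backwards along $t$ until it is shared. So every cycle contains a shared point, and there are $c\le u$ cycles on the $2m-u$ registers. Since $0\le M_i\le I$,

$$\langle O_t^\dagger O_{t'}\rangle\le d^{2m-2}\,d^{-(2m-u)}\sum_i(\operatorname{Tr}M_i)^c\le d^{2u-2}.$$

The same bound holds for $O_tO_{t'}^\dagger$. At most a fraction $\binom muL^{-u}$ of the pairs of tuples share exactly $u$ registers. Using $(O+O^\dagger)^2/4\le(O^\dagger O+OO^\dagger)/2$, the variance is at most

$$d^{-2}\sum_{u=1}^m\binom mu\Big(\frac{d^2}L\Big)^u\le2^m\max\Big\{\frac1L,\frac{d^{2m-2}}{L^m}\Big\}.$$

Chebyshev's inequality and $T=kL$ complete the proof. ∎

## Appendix B: Reduction to one biased column

For $K_0=\sqrt p\,I$ and $K_1=\sqrt{1-p}\,I$, a query is a coin toss and $\mathcal S_k=p^k+(1-p)^k$. Taking $p$ near $3/4$ gives $T=\Omega(\varepsilon^{-2})$. This proves Theorems 1 and 3 when $\varepsilon d<1$. From now on $\varepsilon d\ge1$, so $d\ge1/\varepsilon_k$ is large.

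In any dimension, let $h_a$ be the character of the $a$-th symmetric power, and define

$$w(W)=\tfrac34\,|\det(I-W/2)|^{-2}=1+\tfrac34\sum_{a,b\ge0}2^{-a-b}\big(h_a\bar h_b-\delta_{ab}\big).\tag{2}$$

The expansion uses $\det(I-zW)^{-1}=\sum_az^ah_a(W)$. The $h_a$ are orthonormal, so $w$ is a probability density relative to Haar measure. The next construction is a biased version of the usual column-by-column sampling of a Haar unitary [8].

**Lemma 1 (Biasing columns).** *For $1\le s\le D/5$ there are laws $\nu_0,\dots,\nu_s$ on $\mathrm U(D)$, with $\nu_0$ Haar, that satisfy the following.*

*(a) Except with probability $O(1/s)$, we have $\operatorname{Re}\operatorname{Tr}W\le s/16$ under $\nu_0$ and $\operatorname{Re}\operatorname{Tr}W\ge s/8$ under $\nu_s$.*

*(b) For each $j<s$ there is a random pair of unitaries $(X,X')$ with this property. If $\tilde W\in\mathrm U(D-j)$ is independent of the pair, then $X'(I_j\oplus\tilde W)X^\dagger$ has law $\nu_j$ when $\tilde W$ is Haar, and law $\nu_{j+1}$ when $\tilde W$ has density $w$.*

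*Proof.* We construct two orthonormal sequences, $g_1,g_2,\dots$ and $v_1,v_2,\dots$. Given their first $j$ terms, let $\mathcal G_j$ and $\mathcal V_j$ be the respective orthogonal complements. Choose a unitary $Y_j:\mathcal G_j\to\mathcal V_j$ that is the identity on $\mathcal G_j\cap\mathcal V_j$.

Draw $g_{j+1}$ uniformly from the unit sphere of $\mathcal G_j$. Draw $u$ from the same sphere with the Poisson density $\frac34\|u-g_{j+1}/2\|^{-2(D-j)}$, whose mean is $g_{j+1}/2$. Set $v_{j+1}=Y_ju$. To sample from $\nu_j$, draw the first $j$ pairs and then choose $W$ uniformly subject to $Wg_i=v_i$ for $i\le j$.

For (b), condition on the first $j$ pairs and write $W=Y_j\tilde W$ on $\mathcal G_j$. Under $\nu_j$, the unitary $\tilde W$ is Haar. Under $\nu_{j+1}$, its density is

$$\tfrac34\,\mathbb E_g\,\|(\tilde W-\tfrac12I)g\|^{-2(D-j)}=\tfrac34\,|\det(\tilde W-\tfrac12I)|^{-2}=w(\tilde W).$$

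The first equality computes the volume of an ellipsoid in polar coordinates.

For (a), we have $\dim(\mathcal G_j\cap\mathcal V_j)\ge D-2j$. So the conditional mean of $\operatorname{Re}\langle g_{j+1},v_{j+1}\rangle$ is at least $\frac12\frac{D-3j}{D-j}\ge\frac14$. The centered terms are martingale differences with total variance at most $s$. The remaining part of $\operatorname{Tr}W$, taken over $\mathcal G_s$, is the trace of a contraction times a Haar unitary, so its second moment is at most $1$. Under $\nu_0$, $\mathbb E|\operatorname{Tr}W|^2=1$. Chebyshev's inequality gives both claims. ∎

Let $\mathbb E_\nu$ denote the average in which $W\sim\nu$ and $U_1,\dots,U_{n-1}$ are independent Haar unitaries, independent of $W$. A plain $\mathbb E$ means that all $n$ unitaries are independent and Haar.

A *restriction* $\tilde f$ of a function $f(U_1,\dots,U_n)$ is obtained by substituting

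$$U_\ell=X_\ell(I_j\oplus\tilde U_\ell)X_{\ell-1}^\dagger,$$

with fixed unitaries $X_0,\dots,X_n$ and $j\le D/5$. Take $(X_0,X_n)=(X,X')$ from Lemma 1(b), and take the other $X_\ell$ to be independent and Haar. Summing over $j$ gives

$$|\mathbb E_{\nu_s}f-\mathbb E_{\nu_0}f|\le s\,\sup_{\tilde f}\big|\mathbb E[(w(\tilde U_n\cdots\tilde U_1)-1)\tilde f\,]\big|.\tag{3}$$

Choose $s=\lceil c_2\varepsilon d\rceil$ with $c_2$ a large constant, and then choose $\varepsilon_k$ small enough that $s\le D/5$. For any family of devices satisfying (1), Lemma 1(a) shows that thresholding an estimator gives an acceptance probability $f$ with

$$\mathbb E_{\nu_s}f-\mathbb E_{\nu_0}f\ge1/4.\tag{4}$$

It remains to bound the right side of (3).

## Appendix C: Tight lower bound for normal measurement operators

We treat the random unitaries as part of the quantum state, as in the recording methods of Zhandry [9] and of Ma and Huang [10]. The counting of rounds is inspired by parallel-query bounds for hash chains [11].

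Irreducible representations $\pi_\mu$ of $\mathrm U(D)$ are labelled by integers $\mu_1\ge\dots\ge\mu_D$. They are polynomial when $\mu_D\ge0$. Call a label *short* if it is a Young diagram with at most $T$ boxes and at most $D/2$ rows.

An *admissible circuit* is a vector-valued function

$$\psi(U_1,\dots,U_k)=\rho_rV_r\cdots\rho_1V_1|0\rangle$$

with the following properties.

- The $V_\tau$ are fixed contractions.
- Each $\rho_\tau=\prod_\ell\rho_{\tau\ell}(U_\ell)$ is a polynomial unitary representation of $\mathrm U(D)^k$.
- For all $\tau$ and $\ell$, every constituent of $\rho_{1\ell}\otimes\dots\otimes\rho_{\tau\ell}$ is short.

**Proposition 1 (One biased column).** *Let $\psi$ be admissible, $0\le F\le I$ and $f=\langle\psi|F|\psi\rangle$. Then, for all $a,b\ge0$,*

$$\big|\mathbb E\big[(h_a(W)\bar h_b(W)-\delta_{ab})f\big]\big|=O\Big(\big(\max(a,b)\,T/D^2\big)^{m/2}\Big).$$

### 1. Proof of Theorem 1 from Proposition 1

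Let $H=\lceil D/4k\rceil$. We may assume $T\le DH$, since otherwise $T=\Omega(d^2)$ and there is nothing to prove.

A query to the ring measurement can be implemented as follows. Prepare a fresh flag $\sqrt{1-q}|0\rangle+\sqrt q|1\rangle$, apply $C$ controlled on it, and measure it in the basis $|\pm\rangle$. Split the minus outcome into two by a fair coin.

After purifying the protocol, round $\tau$ is thus a polynomial representation $\rho_\tau$ between fixed isometries. Here $U_\ell$ acts on the flagged registers at position $\ell-1$. Let $\Gamma_\tau$ project onto the constituents of $\rho_\tau$ that have fewer than $H$ rows for every $\ell$. We claim that every unit input $\phi$ with fresh flags satisfies

$$\|(I-\Gamma_\tau)\phi\|^2\le k\,2^{-H}.$$

For a set $\mathcal A$ of registers, let $\Sigma_{\mathcal A}$ be the sum of the antisymmetric projectors on all its $H$-element subsets. This operator is central in the permutation algebra. Taking its trace shows that it acts on the Schur–Weyl block $\lambda$ as

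$$\binom{|\lambda|}{H}\frac{t(\lambda/1^H)}{t(\lambda)}=\frac1{H!}\sum_{i_1<\dots<i_H\le D}\ \prod_{j=1}^H(\lambda_{i_j}+H-j).$$

Here $t$ counts standard tableaux, and the equality is the formula of Okounkov and Olshanski [12, Eqs. (0.9) and (0.14)]. The right side is at least $1$ when $\lambda$ has at least $H$ rows. It is at most $(T+DH)^H/(H!)^2$.

The projector onto diagrams with at least $H$ rows for $U_\ell$ is block diagonal in flags and positions, so we may condition on them. Each register at position $\ell-1$ is flagged independently with probability $q$. An $H$-element subset is therefore entirely flagged with probability $q^H$. So the weight on these diagrams is at most

$$q^H\frac{(2DH)^H}{(H!)^2}\le(8e^2kq)^H\le2^{-H}.$$

A union bound over $\ell$ proves the claim.

Insert $\Gamma_\tau$ before each round, and redefine $\rho_\tau$ to be trivial outside its range. This changes $f$ pointwise by at most $2r\sqrt{k2^{-H}}\le1/20$, so (4) still holds with $1/8$ in place of $1/4$.

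The diagrams of round $\tau$ now have at most $T_\tau$ boxes and at most $D/4k$ rows. Restriction to $\mathrm U(D-j)$ only shrinks diagrams, and numbers of rows are subadditive under tensor products. As $D/4\le(D-j)/2$, every restriction is admissible. Equations (2) and (3) and Proposition 1 give

$$1/8\le O\big(s\,(T/D^2)^{m/2}\big).$$

Since $s=\Theta(\varepsilon d)$, Theorem 1 follows. ∎

### 2. Operators on one link

We now prove Proposition 1. By complex conjugation we may assume $a\le b$, and the case $b=0$ is trivial. Put $\delta^2=4bT/D^2$. The left side of the proposition is at most $1$, so we may also assume $\delta^2\le1/2$.

Let $\pi$ be the $b$-th symmetric power, and let $N$ be its dimension. For short $\lambda$, Pieri's rule shows that $\pi_\lambda\otimes\bar\pi$ contains

$$\lambda^-=(\lambda_1,\dots,\lambda_{D-1},-b)$$

exactly once, and that all its other constituents have $\mu_D>-b$. Weyl's dimension formula gives

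$$\kappa_\lambda:=\frac{\dim\pi_{\lambda^-}}{N\dim\pi_\lambda}=\prod_{i\le D/2}\Big(1-\frac{b\lambda_i}{(\lambda_i+D-i)(b+D-i)}\Big)\ge1-\delta^2 .$$

For a representation $\sigma$, let $\Lambda[\sigma]$ project onto the constituents of $\sigma\otimes\bar\pi$ with $\mu_D>-b$. By Schur's lemma, its normalized partial trace over $\bar\pi$ equals $1-\kappa_\lambda$ on each short constituent $\lambda$. Thus, on short constituents,

$$N^{-1}\operatorname{Tr}_{\bar\pi}\Lambda[\sigma]\le\delta^2I.\tag{5}$$

Write $L^2(\mathrm U(D))=\bigoplus_\mu\mathcal L_\mu$, where $\mathcal L_\mu$ is spanned by the matrix entries of $\pi_\mu$. This is the isotypic decomposition for right translation $R$. Let $P$ project onto the summands with $\mu_D>-b$.

Introduce two $N$-dimensional registers, an output index $x$ and an input index $y$. Define

$$(J\xi)(U)=\sqrt N\sum_{x,y}\overline{\pi(U)_{xy}}\;\xi_{xy}(U),\qquad A=PJ,\qquad B=(I-P)J.$$

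All three maps intertwine $R\otimes\bar\pi$, with $\bar\pi$ acting on $y$, and $R$. Also, $A$ vanishes on functions independent of $U$. Suppressing the link label, put

$$\Lambda_\tau=\Lambda[R\otimes\rho_\tau]\quad(\tau\le r),\qquad\Lambda_{r+1}=\Lambda[R].$$

None of these projectors acts on $x$.

**Lemma 2 (Two identities).** *On the short summands,*

$$B^\dagger B=Z(I-\Lambda_{r+1}),\tag{6}$$

*where $0\le Z\le2I$, and $Z$ commutes with $\Lambda_{r+1}$ and does not act on $y$. Moreover, if $\mathcal O_\tau$ is multiplication by $\rho_\tau(U)$, then*

$$A\mathcal O_\tau=\mathcal O_\tau(A+B\Lambda_\tau).\tag{7}$$

*Proof.* For short $\lambda$, write $\xi_{xy}(U)=\sqrt{\dim\pi_\lambda}\sum_{u,v}\Xi_{vy,ux}\,\pi_\lambda(U)_{uv}$. Then $\|\xi\|=\|\Xi\|_2$ and

$$(J\xi)(U)=\sqrt{N\dim\pi_\lambda}\;\operatorname{Tr}\big[\Xi\,(\pi_\lambda\otimes\bar\pi)(U)\big].$$

Let $\Pi$ project onto $\lambda^-$. Schur orthogonality gives $\|B\xi\|^2=\kappa_\lambda^{-1}\|\Pi\,\Xi\,\Pi\|_2^2$, and different $\lambda$ have orthogonal images under $B$. The map $\Xi\mapsto\Pi\,\Xi$ is $I-\Lambda_{r+1}$. Defining $Z$ by $\Xi\mapsto\kappa_\lambda^{-1}\Xi\,\Pi$ proves (6).

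Tensoring with a polynomial representation cannot decrease $\mu_D$, so $P\mathcal O_\tau P=\mathcal O_\tau P$. Since $J$ commutes with $\mathcal O_\tau$,

$$A\mathcal O_\tau=\mathcal O_\tau A+P\mathcal O_\tau B.$$

Because $\rho_\tau(Ug)=\rho_\tau(U)\rho_\tau(g)$, the map $\mathcal O_\tau B$ intertwines $R\otimes\rho_\tau\otimes\bar\pi$ and $R$. It therefore intertwines their isotypic projectors. This gives $P\mathcal O_\tau B=\mathcal O_\tau B\Lambda_\tau$ and proves (7). ∎

### 3. Going around the ring

Give every link $\ell$ its own registers and operators, with $x_0=x_k$. Regard $\psi$ as a vector in $L^2(\mathrm U(D)^k)$ tensored with the workspace.

**Lemma 3 (Counting rounds).** *Let $\Omega=\bigotimes_\ell\Omega_\ell$, where $\Omega_\ell$ is a unit vector on $x_{\ell-1}y_\ell$ and a private auxiliary register, with maximally mixed marginal on $y_\ell$. For $S\subseteq\{1,\dots,k\}$,*

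$$\Big\|\prod_{\ell\in S}A_\ell\prod_{\ell\notin S}Z_\ell^{1/2}\Lambda_{r+1,\ell}\;(\psi\otimes\Omega)\Big\|\le(\sqrt2\,r)^k\,\delta^{\lceil k/r'\rceil},$$

*where $r'=r$ if $S$ contains every link, and $r'=r+1$ otherwise.*

*Proof.* Each $A_\ell$ commutes with the $V_\tau$ and with all operators of other links. Move it towards the initial state using (7). The term in which it reaches the initial state vanishes.

This leaves at most $r^k$ terms. In each, every $\ell\in S$ has one time $\tau_\ell\le r$ at which $B_\ell\Lambda_{\tau_\ell,\ell}$ is inserted, just before that round. Put $\tau_\ell=r+1$ for $\ell\notin S$.

Fix a term. Operators of different links at the same time commute, so at each time we apply all the projectors $\Lambda$ first.

Before time $\tau_\ell$, the vector depends on $U_\ell$ only through the matrix entries of $\rho_{1\ell}\otimes\dots\otimes\rho_{\tau_\ell-1,\ell}$. The projector $\Lambda_{\tau_\ell,\ell}$ preserves each $\mathcal L_\lambda$. Admissibility therefore allows us to use (5) and (6). In particular, each $B_\ell$ or $Z_\ell^{1/2}$ increases the norm by at most $\sqrt2$.

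Suppose $\tau_\ell\le\tau_{\ell-1}$. When $\Lambda_{\tau_\ell,\ell}$ is applied, neither $x_{\ell-1}$ nor $y_\ell$ has been touched. So $\Omega_\ell$ is still a tensor factor of the vector, and by (5) the projector multiplies the norm by at most $\delta$.

The links with $\tau_\ell\le\tau_{\ell-1}$ cut the ring into runs of strictly increasing times. Each run has length at most $r'$, so there are at least $\lceil k/r'\rceil$ such links. All remaining operators are contractions. ∎

### 4. Proof of Proposition 1

Let $\Phi=N^{-1/2}\sum_x|xx\rangle$, and place it on every pair $x_{\ell-1}y_\ell$. Then

$$\prod_\ell J_\ell\,(\psi\otimes\Phi^{\otimes k})=\bar h_b(W)\,\psi .$$

*Case $a<b$.* We have $\mathbb E[h_a\bar h_bf]=\langle\bar h_a\psi,F\,\bar h_b\psi\rangle$. The vector $\bar h_a\psi$ has norm at most $1$. On every link its components have $\mu_D\ge-a>-b$, so it is fixed by $\prod_\ell P_\ell$. Lemma 3 gives

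$$|\mathbb E[h_a\bar h_bf]|\le\Big\|\prod_\ell A_\ell\,(\psi\otimes\Phi^{\otimes k})\Big\|=O(\delta^m).$$

*Case $a=b$.* For operators $\omega_\ell$ on $x_{\ell-1}y_\ell$, consider

$$\operatorname{Tr}\Big[\Big(|\psi\rangle\langle\psi|\otimes\bigotimes_\ell\omega_\ell\Big)F\prod_\ell J_\ell^\dagger J_\ell\Big].\tag{8}$$

If every $\omega_\ell$ is $|\Phi\rangle\langle\Phi|$, this equals $\mathbb E[|h_b|^2f]$. If some are replaced by $I/N^2$, the ring breaks into segments. Each segment contributes the factor $N^{-1}\|\pi(U_j\cdots U_i)\|_2^2=1$, so (8) then equals $\mathbb E f$. By inclusion–exclusion, (8) equals $\mathbb E[(|h_b|^2-1)f]$ when every $\omega_\ell=|\Phi\rangle\langle\Phi|-I/N^2$.

Make this choice. By (6), we may replace each $J^\dagger J$ by $A^\dagger A+Z-Z\Lambda_{r+1}$. Every term containing a bare $Z_\ell$ vanishes, because nothing in it acts on $y_\ell$ and $\operatorname{Tr}_{y_\ell}\omega_\ell=0$.

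Expand the $\omega_\ell$ and purify the maximally mixed states. There remain $4^k$ terms, each bounded by the square of a norm in Lemma 3. Their total is $O(\delta^{2\lceil k/(r+1)\rceil})$. The exponent is an integer and is at least $2k/(r+1)\ge k/r$, so it is at least $m$. ∎

## Appendix D: Lower bound for Lüders measurements

*Proof of Theorem 3.* Use a ring with $n=2k$ links, and set

$$K_j=\frac{\alpha_jI+\beta_jC+\bar\beta_jC^\dagger}{\sqrt{648}},\qquad\alpha=(8,16,16),\qquad\beta=(-4,\,1+3i,\,1-3i).$$

Each $K_j$ is positive semidefinite, since $\alpha_j\ge2|\beta_j|$. The vectors $\alpha,\beta,\bar\beta$ are orthogonal, and their squared norms sum to $648$. So this is a Lüders measurement, implemented by a flag that selects $I$, $C$ or $C^\dagger$. Equation (1) holds with a new $c_1>0$, because $\sum_j\beta_j^{2k}\ge16^k-2\cdot10^k>0$.

The acceptance probability $f$ is a matrix element of a circuit with $2r$ query layers separated by fixed contractions. Each layer applies $I\oplus\bigoplus_\ell(U_\ell\oplus U_\ell^\dagger)$ to at most $T$ registers. Restrictions have the same form. We show that every such $f$ with $T\le D$ satisfies

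$$|\mathbb E[(w-1)f]|=O\big((T/D)^m\big).\tag{9}$$

Then (3) and (4) give either $T=\Omega(d)$ or $s(T/d)^m=\Omega(1)$, which proves the theorem.

*Integration by parts.* With $h_{-1}=0$, Pieri's rule shows that $\chi_{ab}=h_a\bar h_b-h_{a-1}\bar h_{b-1}$ is the character with label $(a,0,\dots,0,-b)$. Its generating function is

$$G=\frac{1-zz'}{\det(I-zW)\det(I-z'W^\dagger)}=\sum_{a,b\ge0}z^az'^{\,b}\chi_{ab},$$

and $w$ is the value of $G$ at $z=z'=1/2$.

Let $\partial^\ell_{ij}$ be the invariant derivative with $\partial^\ell_{ij}U_\ell=U_\ell e_{ij}$ and $\partial^\ell_{ij}U_\ell^\dagger=-e_{ij}U_\ell^\dagger$, where $e_{ij}$ is a matrix unit. For $(a,b)\ne(0,0)$, the Casimir operator $\sum_{ij}\partial^\ell_{ij}\partial^\ell_{ji}$ multiplies $\chi_{ab}(W)$ by $c=a^2+b^2+(a+b)(D-1)\ge D$. Integrating by parts once on each link gives

$$\mathbb E[\chi_{ab}f]=(-c)^{-n}\,\mathbb E\sum_{\mathbf i,\mathbf j}\Big(\prod_\ell\partial^\ell_{j_\ell i_\ell}\chi_{ab}\Big)\Big(\prod_\ell\partial^\ell_{i_\ell j_\ell}f\Big).\tag{10}$$

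On $|z|=|z'|=3/4$, the resolvents $(I-zW)^{-1}$ and $(I-z'W^\dagger)^{-1}$ have norm at most $4$. Repeated differentiation therefore writes $\prod_\ell\partial^\ell_{j_\ell i_\ell}G$ as $G$ times a sum of $O(1)$ products of traces. Each product contains every $e_{j_\ell i_\ell}$ once, so it has the form $\prod_\ell(Y_\ell)_{i_\ell j_{\sigma(\ell)}}$, with $\sigma$ a permutation and $\|Y_\ell\|=O(1)$. We claim that, pointwise in the unitaries,

$$\Big|\sum_{\mathbf i,\mathbf j}\prod_\ell(Y_\ell)_{i_\ell j_{\sigma(\ell)}}\ \prod_\ell\partial^\ell_{i_\ell j_\ell}f\Big|=O\big(D^n(T/D)^m\big).\tag{11}$$

*Proof of the claim.* The derivative of $f$ is a signed sum of $(4r)^n$ circuits. In each, link $\ell$ inserts an operator $E_{i_\ell j_\ell}$ in some layer $\tau_\ell\le2r$. Here $E_{ij}=\sum_te_{ij}^{(t)}$ acts within the $U_\ell$ summand, or within the $U_\ell^\dagger$ summand, of the query registers $t$. Factors of different links in the same layer commute.

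We have

$$\Big\|\sum_{ij}|j\rangle\langle i|\otimes E_{ij}\Big\|\le T,\qquad\Big\|\sum_{ij}|i\rangle\langle j|\otimes E_{ij}\Big\|\le D+T\le2D,$$

$$\Big\|\sum_{ij}|ij\rangle\otimes E_{ij}\Big\|=\Big\|\sum_{ij}\langle ij|\otimes E_{ij}\Big\|\le\sqrt{2DT}.$$

The first operator is a sum of at most $T$ partial swaps. The second is $D$ times a sum of at most $T$ projectors whose pairwise products have norm $1/D$. The last bound follows from $\|\sum_{ij}E_{ji}E_{ij}\|\le TD+T(T-1)$.

Evaluate the sum over $i_\ell$ and $j_{\sigma(\ell)}$ with an auxiliary wire. The wire is emitted by the earlier of the insertions $\ell$ and $\sigma(\ell)$, passes through $Y_\ell$ or its transpose, and is absorbed by the later one. The four bounds assign a factor $\sqrt{2D}$ to an emitted $i$ or an absorbed $j$. They assign $\sqrt T$ to an emitted $j$ or an absorbed $i$.

Thus wire $\ell$ costs $O(D)$ if insertion $\ell$ precedes insertion $\sigma(\ell)$, and $O(T)$ otherwise. A fixed point of $\sigma$ also costs $O(T)$, since $\|\sum_{ij}Y_{ij}E_{ij}\|\le T\|Y\|$. Call the wires of cost $O(T)$ *cheap*.

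We can order the factors within layers so that every wire with $\tau_{\sigma(\ell)}\le\tau_\ell$ is cheap, apart from one wire on each nontrivial cycle contained in a single layer. A cycle of length $p$ then has at least $p/2r$ cheap wires. Indeed, strictly increasing runs of times have length at most $2r$, and an exceptional cycle has $p-1\ge p/2$ cheap wires. In total there are at least $n/2r=k/r$ cheap wires, hence at least $m$. This proves (11).

*Conclusion.* On $|z|=|z'|=3/4$, the Cauchy–Schwarz inequality and orthonormality of the $h_a$ give $\mathbb E|G|\le2/(1-9/16)$. Cauchy's coefficient formula, (10) and (11) now yield

$$|\mathbb E[\chi_{ab}f]|=O\big((4/3)^{a+b}(T/D)^m\big).$$

Summing over $(a,b)\ne(0,0)$ with weights $2^{-a-b}$ proves (9). ∎
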